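# The growth of fractions in the iterative proportional fitting procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Badsberg and Malvestuto (Comput. Statist. Data Anal. 37 (2001) 297) measure the cost of the iterative proportional fitting procedure by counting arithmetic operations. We ask how long the operands become when these operations are exact. For positive rational tables, a fraction-free form of the procedure bounds the length of the $t$th approximation in terms of a sequence $z_t$ defined by an explicit linear recurrence. If there are at least three edges, all with the same number of states, then $z_t$ is the exact degree of that approximation as a function of the initial table. Next, for the usual uniform start, every cyclic hypergraph, with every ordering of its edges, is shown to have consistent databases on which the length grows at a rate of at least $2+\sqrt5$ per iteration cycle. This constant is best possible.

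*Keywords:* Acyclic hypergraph; Algebraic entropy; Exact arithmetic; Iterative proportional fitting procedure; Probabilistic database

## 1. Introduction

The iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940) approximates the maximum-entropy extension of given marginal distributions (Csiszár, 1975). Jiroušek and Přeučil (1995) reduced its storage requirements by keeping only the marginals of each approximation on an acyclic cover. Badsberg and Malvestuto (2001) and Teh and Welling (2003) reduced the number of operations needed to update these marginals.

Badsberg and Malvestuto also consider data held in absolute precision, and their Table 3 lists the exact approximations for an example with three binary variables. Its first row reads
$$1/8,\quad 1/12,\quad 1/18,\quad 1/30,\quad 1/36,\quad 1/46,\quad 31/1658 .$$
How fast do such fractions grow? We shall see that the hundredth approximation in this example has an entry with more than $10^{19}$ decimal digits.

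Earlier work on exact fitting deals with finite termination (Haberman, 1974; Reffel, 2014; Coons et al., 2022) and with the algebraic nature of the limit (Geiger et al., 2006; Nathanson, 2019). Rounded arithmetic has been analysed for matrix scaling algorithms (e.g., Cohen et al., 2017). To our knowledge, the growth of the exact approximations on a hypergraph has not been determined.

The growth of degrees and heights under a rational map is studied as *algebraic entropy* (Bellon and Viallet, 1999; Halburd, 2005), and we borrow several ideas from that subject. Degrees are read off from singularity patterns as in Halburd (2017), and are certified by coprimality as in Kanki et al. (2014). The passage from degrees to heights follows the specialisation principle of Call and Silverman (1993). For a square two-way table, a step of the procedure is a linear map followed by coordinatewise inversion, a type of map treated by Bedford and Kim (2004). Our results concern arbitrarily many overlapping marginals and include the uniform start, to which results on generic initial values do not apply.

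Section 2 fixes the notation. Section 3 gives the fraction-free algorithm and an upper bound for all hypergraphs. Section 4 proves that the bound is exact for arbitrary initial tables when there are at least three edges, all of the same size. Section 5 proves the lower bound for the uniform start, and Section 6 lists what remains open.

## 2. Background

### 2.1. Hypergraphs

Throughout, $\boldsymbol H$ is a *reduced* hypergraph (no edge contains another) with $n\ge2$ edges, whose union is $V$. A *partial edge* is a subset of an edge. The *2-section* $[\boldsymbol H]_2$ is the graph that joins two vertices when some edge contains both. The hypergraph is *acyclic* if $[\boldsymbol H]_2$ is chordal and each of its cliques is a partial edge (Beeri et al., 1983).

Thus, if $\boldsymbol H$ is cyclic, then either $[\boldsymbol H]_2$ has a chordless cycle of length at least four, or some minimal set that is not a partial edge has at least three vertices. We let $m(\boldsymbol H)$ be the greatest length of such a chordless cycle if there is one, and put $m(\boldsymbol H)=3$ otherwise.

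### 2.2. Probabilistic databases

The vertices are variables, each having a finite number of values, at least two. The *size* $\|X\|$ of $X\subseteq V$ is the number of its states, with $\|\emptyset\|=1$. The *fibre* of a state $\mathbf e$ of $E$ is the set of states $\mathbf v$ of $V$ with $\mathbf v_E=\mathbf e$. The marginal of a table $Q$ on $E$ is written $Q^{\downarrow E}$.

A *database* consists of one distribution $p_E$ for each edge $E$. It is *consistent* if these are marginals of one distribution on $V$. All our databases are *positive*, that is, no $p_E$ has a zero entry.

Fix an ordering $E_1,\dots,E_n$ of the edges, extend it periodically, and write $p_t=p_{E_t}$. From a positive initial table $P_0$, whose normalisation is immaterial, the IPF procedure computes
$$P_t=\bigl(p_t/P_{t-1}^{\downarrow E_t}\bigr)P_{t-1}\qquad(t\ge1).$$
An *iteration cycle* consists of $n$ steps, and the *uniform start* is a constant $P_0$. If $\boldsymbol H$ is acyclic, there is an ordering for which the uniform start gives $P_t=P_n$ for all $t\ge n$ and all consistent databases (Haberman, 1974).

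Logarithms are binary unless stated otherwise. The *height* of a fraction $a/b$ in lowest terms is $h(a/b)=\log\max(|a|,|b|)$. The *length* of a rational table is $L(Q)=\max_{\mathbf v}h(Q(\mathbf v))$. Heights are subadditive under multiplication and division. If $f\in\mathbb Q(x)$ has degree $d$, then
$$|h(f(x))-d\,h(x)|\le C_f \tag{1}$$
for every rational $x$ that is not a pole (Hindry and Silverman, 2000, Theorem B.2.5).

In a propagation-tree implementation, each entry of $P_t$ is a product of a fixed number of stored entries and their reciprocals. Lower bounds on $L(P_t)$ therefore apply to the stored tables, up to a factor independent of $t$.

**Example 1** (Badsberg and Malvestuto, 2001, Example 3). The variables $a,b,c$ are binary and the edges are ordered $ab,ac,bc$. Each table gives probability $1/6$ to the states $00,11$ and $1/3$ to the states $01,10$.

## 3. Fraction-free fitting

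The denominators introduced at step $s$ cancel in stages during the next $n$ steps. To record the stages, we define the *anchor* $A_{s,t}\subseteq E_s$ by $A_{s,s}=\emptyset$ and
$$A_{s,t}=\begin{cases}E_s\cap E_t&\text{if }A_{s,t-1}\subseteq E_t,\\ A_{s,t-1}&\text{otherwise}\end{cases}\qquad(t>s).$$
For a state $\mathbf v$ of $V$, let $S_{s,t}(\mathbf v)$ be the set of states of $E_s$, other than $\mathbf v_{E_s}$, that agree with $\mathbf v$ on $A_{s,t}$. Its cardinality is
$$c_{s,t}=\|E_s\setminus A_{s,t}\|-1 .$$
Since $\boldsymbol H$ is reduced, $c_{s,t}\ge1$ for $s<t<s+n$. For $t\ge s+n$ we have $c_{s,t}=0$. Put
$$z_t=1+\sum_{1\le s<t}c_{s,t}\,z_s. \tag{2}$$

The following algorithm is in the spirit of integer-preserving elimination (Bareiss, 1968), but it performs no divisions at all.

**Fraction-free (FF) algorithm**

For $t=1,2,\dots$ do:

*Step 1.* For each state $\mathbf v$ of $V$, set
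$$N_t(\mathbf v):=P_0(\mathbf v)\prod_{s=\max(1,\,t-n+1)}^{t-1}\Bigl(p_s(\mathbf v_{E_s})\prod_{\mathbf e\in S_{s,t}(\mathbf v)}D_s(\mathbf e)\Bigr).$$

*Step 2.* Set $D_t:=N_t^{\downarrow E_t}$.

**Theorem 1.** *For every $t\ge1$,*
$$P_t(\mathbf v)=p_t(\mathbf v_{E_t})\,N_t(\mathbf v)/D_t(\mathbf v_{E_t}). \tag{3}$$
*If the entries of the database have a common denominator $B$, and those of $P_0$ are positive integers not exceeding $B_0$, then*
$$L(P_t)\le z_t\log\bigl(\|V\|B_0B^{n-1}\bigr)+\log B .$$

**Proof.** For (3), it is enough to show that $P_{t-1}/N_t$ is constant on each fibre of $E_t$. This is clear for $t=1$. Let $t>1$ and assume (3) for $t-1$.

Let $G_{s,t}(\mathbf v)$ be the product of the $D_s(\mathbf e)$ over all $\mathbf e$ that agree with $\mathbf v$ on $A_{s,t}$. It depends only on the variables in $A_{s,t}$, and the $s$th factor in Step 1 equals $p_sG_{s,t}/D_s$. Hence
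$$\frac{P_{t-1}}{N_t}=\frac{p_{t-n}G_{t-n,t-1}}{D_{t-n}}\cdot\frac1{G_{t-1,t}}\cdot\prod_{s=\max(1,\,t-n+1)}^{t-2}\frac{G_{s,t-1}}{G_{s,t}},$$
where the first factor is absent if $t\le n$.

The first factor is a function on $E_{t-n}=E_t$. So is the second, because $A_{t-1,t}\subseteq E_t$. In each remaining factor, either the two anchors coincide or both lie in $E_t$. This proves (3).

Now run the algorithm with the integer tables $Bp_s$ in place of $p_s$. This multiplies $N_t$ and $D_t$ by the same constant. By induction and (2), the new $D_t(\mathbf e)$ is a positive integer not exceeding $(\|V\|B_0B^{n-1})^{z_t}$. The denominator of $P_t(\mathbf v)\le1$ divides $B\,D_t(\mathbf v_{E_t})$. □

**Remark 1.** With the uniform start, $N_t$ is a product of tables on edges of $\boldsymbol H$. It need not be stored, since $D_t$ can be computed by sums and products along a junction tree.

Let $n\ge3$. Over one iteration cycle, the homogeneous part of (2) acts by a product of $n$ companion matrices of order $n-1$. This product has positive entries. We denote its spectral radius by $\lambda$. Then $\lambda>1$ and $z_{kn}=\Theta(\lambda^k)$.

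**Example 1** (*continued*). Every nonzero $c_{s,t}$ equals 1, so $z_t=1+z_{t-1}+z_{t-2}$. Thus $\lambda=\varphi^3=2+\sqrt5$, where $\varphi$ is the golden ratio. With $P_0=1$ and the tables $6p_s$, we find $N_4(000)=288$ and $N_4(001)=1440$. Hence $P_4(000)=\frac16\cdot\frac{288}{1728}=\frac1{36}$.

## 4. Arbitrary initial tables

In this section the database is fixed, and need not be consistent. The entries of $P_0$ are indeterminates. Then $N_t(\mathbf v)$ and $D_t(\mathbf e)$ are homogeneous polynomials of degree $z_t$ with nonnegative coefficients. We show that, for edges of equal size, nothing further cancels in (3).

Let $N_t^{(r)}$ and $D_t^{(r)}$, for $t>r$, be the polynomials obtained by starting the FF algorithm after step $r$ from a table $Q$. That is, $Q$ replaces $P_0$ and the product in Step 1 is restricted to $s>r$. In particular, $D^{(r)}_{r+1}=Q^{\downarrow E_{r+1}}$.

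**Lemma 1.** *For $t>r\ge1$, the polynomial $D_t(\mathbf e)$ is the value of $D^{(r)}_t(\mathbf e)$ at $Q=P_r$, multiplied by a nonzero constant and by a Laurent monomial in the entries of $D_1,\dots,D_r$.*

**Proof.** Call a multiplier of this kind *old*. By (3), $P_r(\mathbf v)/P_0(\mathbf v)$ is old. If the lemma holds before step $t$, then Step 1 shows that $N_t(\mathbf v)/N_t^{(r)}(\mathbf v)$ is old. Both $N_t$ and $N_t^{(r)}$ are proportional to $P_t$ on the fibre of $\mathbf e$. Their ratio is therefore constant on that fibre, and equals $D_t(\mathbf e)/D_t^{(r)}(\mathbf e)$. □

The next lemma gives a table at which the procedure divides by zero, but at which no later denominator vanishes. We put $E_0=E_n$ and $p_0=p_n$.

**Lemma 2.** *Let $n\ge3$ and $s\ge1$, and let $\mathbf e$ be a state of $E_s$. There is a real table $Q$ such that $Q^{\downarrow E_{s-1}}=p_{s-1}$, $Q^{\downarrow E_s}(\mathbf e)=0$, and no entry of $D_t^{(s-1)}$ vanishes at $Q$ for any $t>s$.*

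**Proof.** We omit the superscript $(s-1)$. Choose $\mathbf v_0$ in the fibre of $\mathbf e$, and let $F$ be the fibre of $E_{s+1}$ that contains $\mathbf v_0$.

The edges $E_{s-1},E_s,E_{s+1}$ are pairwise incomparable. Hence every fibre of $E_{s-1}$ or of $E_s$ contains a state outside $F$. So there is a table $Q_0$ that is slightly negative on $F$ and positive elsewhere, with marginal $p_{s-1}$ on $E_{s-1}$ and a positive marginal on $E_s$.

Let $\mathbf v_1$ agree with $\mathbf v_0$ exactly on $E_{s-1}$. It lies neither in $F$ nor in the fibre of $\mathbf e$. Obtain $Q_y$ from $Q_0$ by subtracting $y\ge0$ at $\mathbf v_0$ and adding $y$ at $\mathbf v_1$. This preserves all signs and the marginal on $E_{s-1}$. The marginal on $E_s$ is positive for $y<y_0:=Q_0^{\downarrow E_s}(\mathbf e)$, and for $y=y_0$ it vanishes only at $\mathbf e$. We take $Q=Q_{y_0}$.

Start the procedure from $Q_y$ with $y<y_0$. Step $s$ preserves signs, and these are constant on each fibre of $E_{s+1}$. Therefore $P_{s+1}$ and all later approximations are positive. The computation in the proof of Theorem 1 shows, by induction, that $N_t$ is a nonzero multiple of $P_{t-1}$ on each fibre of $E_t$. Thus $N_t$ has constant sign on each such fibre for $t>s$. By continuity, at $Q$ no two entries of $N_t$ in one fibre have opposite signs.

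We now use induction on $t>s$ at the table $Q$. By Step 1 and the inductive hypothesis, $N_t(\mathbf v)=0$ only if $\mathbf e\in S_{s,t}(\mathbf v)$. It remains to find, in each fibre of $E_t$, a state $\mathbf v$ with $\mathbf e\notin S_{s,t}(\mathbf v)$.

*Case 1:* $A_{s,t}\not\subseteq E_t$. Choose $\mathbf v$ to differ from $\mathbf e$ at a variable of $A_{s,t}\setminus E_t$.

*Case 2:* $A_{s,t}\subseteq E_t$. Then $A_{s,t}=E_s\cap E_t$. If the fibre disagrees with $\mathbf e$ on this set, any $\mathbf v$ will do. Otherwise, choose $\mathbf v$ with $\mathbf v_{E_s}=\mathbf e$. □

**Theorem 2.** *Suppose that $n\ge3$ and $\|E_1\|=\dots=\|E_n\|$. For every positive database, every $t\ge1$ and every $\mathbf v$, the polynomials $N_t(\mathbf v)$ and $D_t(\mathbf v_{E_t})$ are coprime. Hence $P_t(\mathbf v)$ has degree exactly $z_t$ as a rational function of $P_0$.*

**Proof.** We work over $\mathbb C$. The indeterminate $P_0(\mathbf v)$ divides no $D_t(\mathbf e)$, because every $D_t(\mathbf e)$ is positive at a table with one zero entry and all other entries positive. In view of Step 1, it is enough to prove the following claim.

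*If an irreducible polynomial $f$ divides $D_s(\mathbf e)$, and divides no entry of $D_r$ with $r<s$, then it divides no entry of $D_t$ with $t>s$.*

For $s=1$ the polynomial $D_1(\mathbf e)$ is linear, and the claim follows from Lemma 2. Let $s\ge2$.

Let $M_r$ be the affine space of tables with marginal $p_r$ on $E_r$. All these spaces have the same dimension $d$. For $1\le r<s$, the map $P_0\mapsto P_r$ is defined on a dense open subset of $\{f=0\}$. Let $Y_r\subseteq M_r$ be the Zariski closure of the image of that subset; it is irreducible.

The map $P_0\mapsto(P_1,D_1)$ identifies the tables at which no entry of $D_1$ vanishes with $M_1\times(\mathbb C^*)^{\|E_1\|}$. Therefore $\dim Y_1\ge d-1$. We show that the dimension does not drop in the following steps.

Let $Q\in M_r$ and let $\sigma$ be a state of $E_r\cap E_{r+1}$. Arrange the entries of $Q^{\downarrow E_r\cup E_{r+1}}$ that extend $\sigma$ in a matrix $J_\sigma(Q)$. Its rows are indexed by the states of $E_r\setminus E_{r+1}$, and its columns by the states of $E_{r+1}\setminus E_r$. By hypothesis the matrix is square, of some order $k\ge2$. We need two facts.

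(a) *Where it is defined and all the $J_\sigma$ are invertible, step $r+1$ is injective on $M_r$.* Suppose that it maps $Q$ to $Q'$. Then $Q=gQ'$ for a nowhere vanishing function $g$ on $E_{r+1}$, so the matrices $J_\sigma(Q')$ are invertible. The condition $Q\in M_r$ reads $J_\sigma(Q')\,g(\sigma,\cdot)=p_r(\sigma,\cdot)$ for all $\sigma$. This determines $g$.

(b) *The set $\{\det J_\sigma=0\}$ is an irreducible hypersurface of $M_r$ that contains a positive table.* On $M_r$ the row sums of $J_\sigma$ are fixed and positive, while its last $k-1$ columns are unconstrained. Replace the first column by the row sums, and reduce it to a unit vector by constant row operations. Up to a nonzero constant, the determinant becomes a generic determinant of order $k-1$, which is irreducible. It vanishes at the product of $p_r$ with a uniform distribution.

Suppose that $r\le s-2$ and $\dim Y_r\ge d-1$. If some $\det J_\sigma$ vanished on $Y_r$, then by (b) $Y_r$ would contain a positive table. The polynomial $D_s^{(r)}(\mathbf e)$ is positive at such a table, so Lemma 1 would contradict $f\mid D_s(\mathbf e)$. Hence (a) applies on a dense open subset of $Y_r$, and $\dim Y_{r+1}\ge d-1$.

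It follows that $\dim Y_{s-1}\ge d-1$. By Lemma 1, $Y_{s-1}$ lies in the hyperplane $\{Q\in M_{s-1}:Q^{\downarrow E_s}(\mathbf e)=0\}$, so it is the whole hyperplane. By Lemma 2, no entry of $D_t^{(s-1)}$ with $t>s$ vanishes identically on it. Lemma 1 now gives the claim. □

**Corollary 1.** *Under the hypotheses of Theorem 2, let the database be rational and fix $t$. Let $P_0$ range over positive integer tables, and let $B_0$ be its largest entry. Then*
$$\limsup_{B_0\to\infty}L(P_t)/\log B_0=z_t .$$

**Proof.** Theorem 1 gives the upper bound. Positive integer tables are Zariski dense. So we can choose two of them, $Q$ and $Q'$, spanning a projective line on which $N_t(\mathbf v)$ and $D_t(\mathbf v_{E_t})$ have no common zero. Apply (1) with $P_0=xQ+Q'$ and integers $x\to\infty$. □

The rate $\lambda$ depends on the ordering of the edges.

**Corollary 2.** *It is NP-hard to find an ordering that minimises $\lambda$, even if all variables are binary and every edge has two vertices.*

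**Proof.** If $E_s$ meets $E_{s+1}$, then $c_{s,t}=1$ for $s<t<s+n$. Otherwise $c_{s,s+1}=3$. The spectral radius of a positive matrix is strictly increasing in its entries. Hence, if the line graph of $\boldsymbol H$ is Hamiltonian, the optimal orderings are exactly its Hamiltonian cycles.

Let $\boldsymbol H$ be a cubic graph with a pendant edge added at each vertex. The line graph is Hamiltonian if and only if some closed trail of $\boldsymbol H$ meets every edge (Harary and Nash-Williams, 1965). This holds if and only if the cubic graph is Hamiltonian, which is NP-complete to decide (Garey et al., 1976). □

## 5. The uniform start

Theorem 2 gives no lower bound for the uniform start, at which extra cancellation does occur: on an acyclic hypergraph the procedure may terminate. We now show that on a cyclic hypergraph the worst-case growth remains exponential.

Let $\boldsymbol H$ be cyclic and put $m=m(\boldsymbol H)$. We choose partial edges $X_1,\dots,X_m$ as follows.

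- If $m\ge4$, they are the pairs of consecutive vertices on a chordless cycle of length $m$.
- If $m=3$, split a minimal set that is not a partial edge, and has at least three vertices, into three nonempty parts. The $X_i$ are the unions of two parts.

For $I\subseteq\{1,\dots,m\}$, let $X_I$ be the symmetric difference of the $X_i$ with $i\in I$. In both cases $X_I$ is empty only if $|I|\in\{0,m\}$, and is a nonempty partial edge only if $|I|\in\{1,m-1\}$. Moreover, no edge contains two of the $X_i$.

For each variable $y$, choose a function $\chi_y$ from its values onto $\{1,-1\}$. Choose also a positive rational distribution of $y$ under which $\chi_y$ has mean zero, and let $W$ be the product of these distributions. Put $\chi_i=\pm\prod_{y\in X_i}\chi_y$, with signs such that $\chi_1\cdots\chi_m=-1$. Given $\mu_1,\dots,\mu_m\in(0,1)$, consider the database
$$p_E=\begin{cases}W^{\downarrow E}\,(1+\mu_i\chi_i)&\text{if }X_i\subseteq E,\\ W^{\downarrow E}&\text{if }E\text{ contains no }X_i.\end{cases}\tag{4}$$
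If $\sum\mu_i<1$, it is consistent, since it consists of marginals of $W(1+\sum\mu_i\chi_i)$. The approximations turn out to be sign-symmetric Ising cycles, a familiar family (see Marchetti and Wermuth, 2017).

**Lemma 3.** *For the database (4) and $P_0=W$,*
$$P_t=W\prod_{i=1}^m(1+\theta_i\chi_i)\Big/(1-\theta_1\cdots\theta_m),\qquad 0\le\theta_i<1. \tag{5}$$
*Initially all $\theta_i$ are zero. A step whose edge contains $X_i$ performs the update*
$$\theta_i:=\frac{\mu_i+\Theta_i}{1+\mu_i\Theta_i},\qquad\text{where }\Theta_i=\prod_{j\ne i}\theta_j, \tag{6}$$
*and the other steps change nothing. The uniform start gives the same $P_t$ for $t\ge n$. If the $\mu_i$ are rational, then for every $i$*
$$L(P_t)\ge\tfrac12h(\theta_i)-C_W, \tag{7}$$
*where $C_W$ depends only on $W$, and equals $1/2$ if $W$ is uniform.*

**Proof.** Expand the product in (5). The term indexed by $I$ survives marginalisation to $E$ only if $X_I\subseteq E$. So the marginal has the form (4), with $(\theta_i-\Theta_i)/(1-\theta_i\Theta_i)$ in place of $\mu_i$. Fitting an edge that contains $X_i$ multiplies the table by a positive function of $\chi_i$, and hence changes only $\theta_i$. Equating the last fraction to $\mu_i$ gives (6).

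For either start, the variables outside $E_1\cup\dots\cup E_t$ are independent of each other and of the rest under $P_t$. The initial distribution of such a variable is discarded when it first occurs in a fitted edge. By induction, the two starts give the same marginal on $E_1\cup\dots\cup E_t$, and hence the same $P_t$ for $t\ge n$.

Put $u_i=(1+\theta_i)/(1-\theta_i)$, so that $h(u_i)\ge h(\theta_i)-1$. The vector $(\chi_1,\dots,\chi_m)$ takes every sign pattern with product $-1$. Since $m\ge3$, for $j\neq i$ both $u_iu_j$ and $u_i/u_j$ are ratios of two entries of $P_t/W$. Therefore $2h(u_i)=h(u_i^2)\le4L(P_t)+C$, where $C$ depends only on $W$ and is zero if $W$ is uniform. □

Every index is updated at least once in each iteration cycle, but some may be updated more often. The next lemma shows that repetitions do not slow the growth. Let $\rho_m>1$ be the root of
$$\rho^{m-1}=\rho^{m-2}+\dots+\rho+1 .$$
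Then $\rho_3=\varphi$, the sequence $\rho_m$ is increasing, and $\rho_m^m\sim2^m$ as $m\to\infty$.

**Lemma 4.** *Let real numbers $g_1,\dots,g_m$ be updated at the same steps as $\theta_1,\dots,\theta_m$, each new $g_i$ being at least $\sum_{j\ne i}g_j$. If all of them are at least $g>0$ at the end of an iteration cycle, then $k$ cycles later all of them are at least $g\rho_m^{m(k-1)}$.*

**Proof.** By monotonicity and scaling, we may assume that all the $g_j$ start at 1 and that each update holds with equality. The inequalities $g_i\le\sum_{j\ne i}g_j$ then hold at all times, so no update decreases a value. Consequently, omitting updates can only lower the later values.

Keep one update of each index, at the same positions in every cycle. The successive values satisfy $a_1=\dots=a_m=1$ and $a_r=a_{r-1}+\dots+a_{r-m+1}$ for $r>m$. By induction, $a_r\ge\rho_m^{r-m}$. After $k$ cycles the current values are $a_{km+1},\dots,a_{km+m}$. □

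**Lemma 5.** *Let $\mu_1=x$ be an indeterminate, and let $\mu_2=\dots=\mu_m=1/m$. After $k\ge2$ iteration cycles, every $\theta_j\in\mathbb Q(x)$ has degree at least $\rho_m^{m(k-3)}$.*

**Proof.** By (6), each $\theta_j$ is a ratio of polynomials with nonnegative coefficients. It therefore maps $[0,\infty]$ into $[0,\infty]$.

We claim that the functions $\theta_j$ that are not identically zero have pairwise disjoint sets of zeros and poles on the Riemann sphere. At $x=0$ and $x=\infty$, each such $\theta_j$ with $j\ge2$ has a value in $[1/m,m]$, by (6). At any other point $\xi$ we use induction on the updates. Suppose that $\theta_i$ is updated, and that another $\theta_j$ has a zero or pole at $\xi$. By the inductive hypothesis, $\Theta_i(\xi)$ is $0$ or $\infty$. The new $\theta_i(\xi)$ is then $\mu_i(\xi)^{\pm1}$, which is finite and nonzero. This proves the claim.

After the first cycle no $\theta_j$ is identically zero, so $\deg\Theta_i=\sum_{j\ne i}\deg\theta_j$. For $i\ge2$, the update (6) is a fixed Möbius transformation, and the new $\theta_i$ has this same degree.

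For $i=1$, write $x=q/r$ and $\Theta_1=\xi/\eta$, where $\xi,\eta$ are coprime forms in $(q,r)$ of degree $\delta$. The new $\theta_1$ is
$$(q\eta+r\xi)/(r\eta+q\xi). \tag{8}$$
A common divisor of these two forms divides $(r^2-q^2)\xi$ and $(r^2-q^2)\eta$, and hence $r^2-q^2$. It is prime to $r-q$, because $\Theta_1(1)\ne-1$. So the new degree is at least $\delta$. If $\delta=0$, then $\Theta_1$ is a constant in $[0,1)$ and the new degree is 1.

Thus $\deg\theta_1\ge1$ from its first update onwards, and all degrees are at least 1 after two cycles. Lemma 4 completes the proof. □

We also need to control cancellation between integers. When all $\theta_j=a_j/b_j$ are fractions in $(0,1)$ in lowest terms, put
$$\Lambda=\log\gcd(a_1\cdots a_m,\ b_1\cdots b_m).$$

**Lemma 6.** *In this situation, let $\theta_i$ be updated with $\mu_i=q/r$ in lowest terms. Then $\Lambda$ increases by at most $\log(qr)$. The new $\theta_i$ has height at least*
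$$\sum_{j\ne i}h(\theta_j)-\Lambda-\log r,$$
*where $\Lambda$ is taken before the update.*

**Proof.** Fix a prime, with valuation $\nu$, and put $\kappa=\nu(qr)=|\nu(\mu_i)|$. Let $\alpha=\sum_{j\ne i}\nu(a_j)$ and $\beta=\sum_{j\ne i}\nu(b_j)$. Before the update, the exponent of this prime in the gcd is at least $\min(\alpha,\beta)$.

*Case 1:* $|\alpha-\beta|\le\kappa$. The prime divides at most one of the new $a_i,b_i$. So the new exponent is at most $\max(\alpha,\beta)\le\min(\alpha,\beta)+\kappa$.

*Case 2:* $|\alpha-\beta|>\kappa$. Then $|\nu(\Theta_i)|>\kappa$, and (6) gives $|\nu(\theta_i)|=\kappa$ for the new value. The new exponent is again at most $\min(\alpha,\beta)+\kappa$.

Summing over the primes proves the first statement.

Write $\Theta_i=\xi/\eta$ in lowest terms. Then $\log\eta\ge\sum_{j\ne i}h(\theta_j)-\Lambda$. The new $\theta_i$ is the fraction (8), whose two terms have a gcd dividing $r^2-q^2$. Its reduced denominator is therefore at least $\eta/r$. □

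**Theorem 3.** *Let $\boldsymbol H$ be cyclic, with arbitrary numbers of values and an arbitrary ordering of its edges, and let $m=m(\boldsymbol H)$. There is a family of positive consistent databases, depending affinely on $x\in(0,1/m)$ with rational coefficients, with the following property. There are constants $c>0$ and $k_1$ such that, for all but finitely many rational $x$, the uniform start gives*
$$L(P_{kn})\ge c\,h(x)\,\rho_m^{mk}\qquad\text{for all }k\ge k_1 .$$

**Proof.** Take the databases (4) with the parameters of Lemma 5. Let $x$ be rational and put $h=h(x)$, so that $h>\log m$.

By (1), the value of $\Lambda$ after step $n$ is at most a constant times $h$. Each later update adds at most $2h$ to it. By Lemma 6 there is therefore a constant $C$, independent of $x$, such that an update at step $t>n$ satisfies
$$h(\theta_i^{\rm new})\ge\sum_{j\ne i}h(\theta_j)-Cth .$$
Let $t_j$ be the step at which $\theta_j$ was last updated, and put
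$$g_j=h(\theta_j)-Ch\,(t_j+2n).$$
At step $t$ we have $t_j\ge t-n$, and there are at least two indices $j\ne i$. Hence
$$g_i^{\rm new}\ge\sum_{j\ne i}g_j+Ch\bigl[\,2(t+n)-t-(t+2n)\,\bigr]=\sum_{j\ne i}g_j .$$

By Lemma 5, there is a $k_0$ such that after $k_0$ cycles all the $\theta_j$ have degree at least $C(k_0+2)n+2$. By (1), at that moment $g_j\ge2h-C_0$ for all $j$, with $C_0$ independent of $x$.

Only finitely many rational $x$ have $h<C_0$. For all the others, $g_j\ge h$. Lemma 4 then gives $h(\theta_j)\ge h\rho_m^{m(k-k_0-1)}$ after $k\ge k_0$ cycles, and (7) completes the proof. □

For a given ordering and the uniform start, let $\gamma$ be the supremum of $\limsup_kL(P_{kn})^{1/k}$ over all positive, rational, consistent databases.

**Corollary 3.** *If $\boldsymbol H$ is acyclic, then some ordering keeps $L(P_t)$ bounded for each such database. If $\boldsymbol H$ is cyclic, then every ordering has $\gamma\ge2+\sqrt5$. If $\boldsymbol H$ consists of the $m\ge3$ edges of a cycle on binary variables, taken in their cyclic order, then $\gamma=\rho_m^m$. In particular, the constant $2+\sqrt5$ is attained.*

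**Proof.** The first statement was recalled in Section 2.2. The second follows from Theorem 3, since $\rho_m^m\ge\varphi^3$. For the binary cycle, $c_{s,t}=1$ whenever $s<t<s+m$. So $z_t=\Theta(\rho_m^t)$, and Theorems 1 and 3 give matching bounds. □

Lemma 6 also applies directly to individual databases.

**Example 1** (*continued*). This database has the form (4), with $W$ uniform and $\mu_1=\mu_2=\mu_3=1/3$. The successive values produced by (6) are
$$1/3,\quad1/3,\quad3/7,\quad5/11,\quad61/123,\quad567/1091,\quad\dots$$
Let $y_t$ be the logarithm to base 3 of the $t$th denominator. After step 6 we have $\Lambda=\log3$, so Lemma 6 gives
$$y_t\ge y_{t-1}+y_{t-2}-(t-5)\qquad(t\ge7).$$
Thus $g_t=y_t-(t-2)$ satisfies $g_t\ge g_{t-1}+g_{t-2}$, with $g_5>1$ and $g_6>2$. Hence $y_t\ge F_{t-3}$ for $t\ge5$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

By (7) and Theorem 1, $L(P_t)=\Theta(\varphi^t)$. Since $F_{97}>8\cdot10^{19}$, some entry of $P_{100}$ has a denominator with more than $10^{19}$ decimal digits.

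**Example 2.** Let $\boldsymbol H$ consist of the $m\ge5$ edges of a cycle on binary variables, in any order. Take (4) with $W$ uniform and all $\mu_i=1/2$, so that every entry of the database is $1/8$ or $3/8$.

This database is consistent. Choose a random odd number between 1 and $m$ with mean $m/4$. Set that many uniformly chosen $\chi_i$ equal to $-1$ and the others equal to $1$. Then choose one of the two corresponding states uniformly.

After $m$ steps, $m-1$ of the $\theta_j$ equal $1/2$, and the remaining one is $(2^{m-1}+2)/(2^m+1)$, whose two terms have a gcd dividing 3. At this point $\Lambda=1$. Let $\sigma_r$ be the value of $\sum_jh(\theta_j)$ after $m+r$ steps. Then $\sigma_0\ge2m-3$, and Lemma 6 gives
$$\sigma_r\ge2\sigma_{r-1}-r-3\qquad(1\le r<m).$$
Hence $\sigma_r-(r+5)\ge2^r(2m-8)$, and $\sigma_{m-1}\ge2^m(m-4)$. By (7),
$$L(P_{2m-1})\ge2^m/12 .$$
This hypergraph has an acyclic cover by $m-2$ triangles, so a propagation tree stores only $O(m)$ numbers. Before the second iteration cycle ends, one of them needs $\Omega(2^m/m)$ bits.

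## 6. Closing remarks

In absolute precision, the cost of the IPF procedure depends on the length of its numbers as well as on the number of operations. We have established two facts about this length.

(1) It is bounded in terms of the recurrence (2). For arbitrary initial tables and at least three edges of equal size, that recurrence gives the exact degree.

(2) With the uniform start, its worst-case growth is exponential on every cyclic hypergraph, whatever ordering and propagation tree are used. The least possible rate is $2+\sqrt5$ per iteration cycle.

We have not proved Theorem 2 for edges of unequal size. For the uniform start, we have found the exact rate only for binary cycles taken in cyclic order. Theorem 3 is a worst-case result, and it does not cover acyclic hypergraphs with unfavourable orderings. None of the lower bounds applies to rounded arithmetic. Finally, Corollary 2 concerns the length of the numbers; the ordering problem conjectured to be hard by Badsberg and Malvestuto (2001) concerns operation counts and is a different question.
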